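# On the Number of Subproblems Needed to Decide Weak Pareto Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak Pareto set of a quasi-convex problem with $Q$ criteria and $n$ variables is the union of the weak Pareto sets of its subproblems with $n+1$ criteria. We determine how many of these subproblems are needed in the worst case, for every fixed $n\ge2$. For quasi-convex criteria all $\binom{Q}{n+1}$ may be needed. For strictly quasi-convex criteria the number is $(2+o(1))\,Q^n/(n+1)!$ as $Q\to\infty$, that is, about $Q^2/3$ in the plane. The upper bound is attained by one list of subproblems that works for all such problems. The lower bound holds for lists tailored to a single strictly convex problem, where weak Pareto and Pareto solutions coincide. The main step is an asymptotically optimal sparse form of Carathéodory's Theorem.

**Keywords.** Multicriteria optimization, weak Pareto optimality, number of subproblems, Carathéodory's Theorem, location theory.

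## 1 Introduction

When a decision in few variables is judged by many criteria, it is natural to study the criteria in small groups. Location theory provides the standard example: the decision is a point in the plane, and each member of a large committee contributes an objective [1]. The effort of this approach depends on the size of the subproblems and on their number.

For weak Pareto optimality the size is well understood. Ward [2] proved that, for convex objectives in $n$ variables, every weak Pareto solution is a Pareto solution of a subproblem with at most $n+1$ criteria. Malivert and Boissard [3] extended this to upper semi-continuous strictly quasi-convex objectives. Ehrgott and Nickel [4] gave a version for quasi-convex objectives and, for two variables, a test for Pareto optimality in the strictly quasi-convex case. With $Q$ criteria in the plane, their procedures examine $O(Q^3)$ subproblems.

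Less is known about the number. Ward [2] and Plastria [5] showed, under boundedness assumptions, that the $\binom Qn$ subproblems with $n$ criteria determine the weak Pareto set after an additional step that fills in the region they enclose. Related boundary results for smooth problems are in [6]. If the criteria are Euclidean distances from $Q$ points, the Pareto set is their convex hull, and $O(Q^{\lfloor n/2\rfloor})$ subproblems cover it by the Upper Bound Theorem [7]. We know of no earlier result that determines the number for general convex criteria.

In this paper we ask how many subproblems with at most $n+1$ criteria are needed for their weak Pareto sets to cover that of the whole problem. For strictly quasi-convex criteria, fixed $n\ge 2$ and $Q\to\infty$, the worst case is

$$(2+o(1))\,\frac{Q^n}{(n+1)!}.$$

The subproblems can be chosen before the objectives are known, and in the worst case knowing the objectives gives no asymptotic saving. For $n\geq3$ the worst case occurs for weighted sums of Euclidean distances. For every $n\ge2$ the order $Q^n$ occurs for convex quadratic objectives.

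The upper bound is a statement about convex hulls. There is a family of $(\frac2{n+1}+o(1))\binom Qn$ index sets of size $n+1$ such that, for any $Q$ points in $\mathbb R^n$, the corresponding simplices cover the convex hull. The familiar device of fixing one vertex in Carathéodory's Theorem needs $\binom{Q-1}n$ sets. Covering only configurations that consist of $n+1$ repeated points is the problem of tight hypergraphs. It goes back to Sterboul, was studied by Arocha, Bracho and Neumann-Lara [8], and was solved asymptotically by Bujtás and Tuza [9]. Our lower bound ends with the double count known from that problem. Our upper bound shows that asymptotically the same number of sets suffices for all configurations. It combines pivoting with the pseudomanifolds of Januszkiewicz and Świątkowski [10] and a packing theorem of Frankl and Füredi [11].

Section 2 contains the definitions. Section 3 settles the quasi-convex case, in which no subproblem can be spared. Section 4 treats strictly quasi-convex objectives and leads to the main result, Theorem 4.5. A small example follows in Section 5, and open questions in Section 6.

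## 2 Pareto Optimality and Lists of Subproblems

Throughout, $n\ge2$, $Q\ge n+1$ and $\mathcal Q=\{1,\dots,Q\}$. We consider

$$\min_{x\in\mathcal X}\ (f^1(x),\dots,f^Q(x)),\tag{MOP}$$

where $\mathcal X\subseteq\mathbb R^n$ is convex. A function $f$ is *quasi-convex* if

$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}\qquad(0<\lambda<1).$$

As in [4], it is *strictly quasi-convex* if, in addition, the inequality is strict whenever $f(x)\ne f(y)$. Convex functions are strictly quasi-convex.

For a nonempty set $J\subseteq\mathcal Q$, a point $x\in\mathcal X$ is

- a *weak Pareto solution* for $J$ if no $y\in\mathcal X$ satisfies $f^q(y)<f^q(x)$ for all $q\in J$;
- a *Pareto solution* for $J$ if no $y\in\mathcal X$ satisfies $f^q(y)\le f^q(x)$ for all $q\in J$ with at least one strict inequality.

These points form the sets $\mathcal X_w(J)$ and $\mathcal X_{Par}(J)$. Clearly $\mathcal X_w(J)\subseteq\mathcal X_w(\mathcal Q)$. For strictly convex objectives $\mathcal X_w(J)=\mathcal X_{Par}(J)$.

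A *list* is a family $\mathcal F$ of nonempty subsets of $\mathcal Q$, each with at most $n+1$ elements. It is *complete* for (MOP) if

$$\mathcal X_w(\mathcal Q)=\bigcup_{J\in\mathcal F}\mathcal X_w(J).$$

Given vectors $g_1,\dots,g_Q\in\mathbb R^n$, we call $J$ *positive* if $0\in\operatorname{conv}\{g_q:q\in J\}$. The positive sets do not change if we multiply the vectors by positive numbers or apply one invertible linear map to all of them. The following consequence of Gordan's Theorem is standard.

**Lemma 2.1** *Let $\mathcal X=\mathbb R^n$, and let the objectives be convex and differentiable at $x$. Then $x\in\mathcal X_w(J)$ if and only if $J$ is positive for the vectors $\nabla f^q(x)$.*

We write $|x|$ for the Euclidean norm, $e_i$ for the unit vectors, and $A+u$ for $A\cup\{u\}$.

## 3 Quasi-Convex Objectives

By Helly's Theorem, the list of all $(n+1)$-sets is complete for every quasi-convex problem [4, Corollary 3.1]. This cannot be improved.

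**Theorem 3.1** *There are $Q$ continuous quasi-convex objectives on $\mathbb R^n$ for which every complete list contains all subsets of size $n+1$.*

**Proof.** Let $B_t$ be the closed ball of radius $t$ about the origin. Choose affine functions $\ell_1,\dots,\ell_Q$ such that any $n$ have a common zero in $B_{1/4}$ and no $n+1$ have a common zero. Put

$$h_q(x)=M\big(|\ell_q(x)|+\operatorname{dist}(x,B_{1/4})\big).$$

For large $M$ the sets $\{h_q<1\}$ lie in $B_{1/2}$, and by compactness no $n+1$ of them meet.

Choose distinct unit vectors $x_J$, one for each $(n+1)$-set $J$, and define

$$C_q=\operatorname{conv}\big(B_{1/2}\cup\{x_J:q\in J\}\big),\qquad f^q(x)=\min\{1,h_q(x)\}+\operatorname{dist}(x,C_q).$$

The level set $\{f^q\le z\}$ equals $\{h_q\le z\}$ for $z<1$ and $\{\operatorname{dist}(\cdot,C_q)\le z-1\}$ for $z\ge1$. Hence $f^q$ is quasi-convex.

For $q\in J$ we have $f^q(x_J)=1$, so $x_J\in\mathcal X_w(J)$. For $q\notin J$ we have $f^q(x_J)>1$, because $x_J$ is an extreme point of $B_1$ and so lies outside $C_q$. If $I\not\supseteq J$, the functions $\ell_q$, $q\in I\cap J$, have a common zero in $B_{1/4}$. This point is strictly better than $x_J$ for every criterion in $I$. Thus every complete list contains $J$. $\square$

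## 4 Strictly Quasi-Convex Objectives

We first construct short lists and then prove that they are asymptotically optimal.

Call a family $\mathcal F$ of subsets of $\mathcal Q$ a *Carathéodory family* if it has a positive member for all $g_1,\dots,g_Q\in\mathbb R^n$ for which $\mathcal Q$ is positive. By translation, this says that

$$\operatorname{conv}\{a_1,\dots,a_Q\}=\bigcup_{J\in\mathcal F}\operatorname{conv}\{a_q:q\in J\}\qquad\text{for all }a_1,\dots,a_Q\in\mathbb R^n.$$

**Lemma 4.1** *A list is complete for every strictly quasi-convex (MOP) if and only if it is a Carathéodory family.*

**Proof.** Necessity follows from Lemma 2.1 with linear objectives.

Let $\mathcal F$ be a Carathéodory family and $x\in\mathcal X_w(\mathcal Q)$. Suppose that for each $J\in\mathcal F$ some $y_J\in\mathcal X$ is strictly better than $x$ for all criteria in $J$. Let $K_q$ be the cone generated by the vectors $y_J-x$ with $q\in J\in\mathcal F$. Let $D_q$ be the open cone of vectors having positive inner product with all these generators. The convex hull of the points $y_J$, $q\in J$, lies in $\{f^q<f^q(x)\}$ and so misses $x$. Hence $D_q\neq\emptyset$, and the closure of $D_q$ is the dual cone of $K_q$.

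Assume that $0\notin D_1+\dots+D_Q$. Separation gives $d\ne0$ with $\langle d,\cdot\rangle\ge0$ on every $D_q$, so $d\in K_q$ for all $q$. For each $q$, the vector $d$ is then a positive multiple of some $y-x$ with $y\in\mathcal X$ and $f^q(y)<f^q(x)$. By strict quasi-convexity, $x+td$ is feasible and strictly better than $x$ for all criteria when $t>0$ is small. This contradicts $x\in\mathcal X_w(\mathcal Q)$.

So there are $g_q\in D_q$ with $\sum_qg_q=0$, and some $J\in\mathcal F$ is positive for these vectors. But $\langle g_q,y_J-x\rangle>0$ for all $q\in J$, a contradiction. $\square$

No continuity was used. Moreover, it suffices to test the Carathéodory property on vectors in *general position*, meaning that any $n$ of them are linearly independent. Indeed, having no positive member of $\mathcal F$ is an open condition. A small perturbation and a small translation of a counterexample put the origin in the interior of the convex hull, and a further perturbation gives general position.

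We now single out the last vector. An $n$-set $A\subseteq\{1,\dots,Q-1\}$ is a *feasible basis* if $-g_Q$ is a nonnegative combination of the $g_q$, $q\in A$. An *exchange* replaces one element of a set by another. Put $m=\binom{2n}{n}$.

**Lemma 4.2** *Let the vectors be in general position and let $\mathcal Q$ be positive.*

1. *A feasible basis exists, and $A+Q$ is positive for every feasible basis $A$.*
2. *An $(n+1)$-subset of $\{1,\dots,Q-1\}$ that is not positive contains either no feasible basis or exactly two.*
3. *Any two feasible bases $A,A'$ are joined by at most $m$ exchanges through feasible bases contained in $A\cup A'$.*

**Proof.** By Carathéodory's Theorem and general position, some $n+1$ of the vectors have a linear dependence with positive coefficients. If $g_Q$ is among them, the others form a feasible basis. Otherwise they generate $\mathbb R^n$ as a cone, and some $n$ of them form one. The rest of the first claim is clear.

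By general position, the system $\sum_{q<Q}\lambda_qg_q=-g_Q$, $\lambda\ge0$, is nondegenerate. On an $(n+1)$-set that is not positive, the linear dependence has coefficients of both signs. The solutions supported on this set therefore form the empty set or a bounded segment of positive length. The endpoints of the segment give the two bases.

For the third claim, restrict the system to $A\cup A'$ and minimize $\sum_{q\in A\setminus A'}\lambda_q$ by the simplex method, starting from $A$. It ends at $A'$ and repeats no basis. $\square$

By the first claim, the $\binom{Q-1}n$ sets $A+Q$ form a Carathéodory family. Each of these sets, when it is not positive, rules out one feasible basis. We shall rule out almost $(n+1)/2$ per set, using two known results.

In a graph, we call the cliques with $n-1$, $n$ and $n+1$ vertices *hinges*, *ridges* and *facets*, respectively. For a hinge $R$, let $N(R)$ be the set of vertices adjacent to all of $R$. The first result is the existence of $k$-large pseudomanifolds of dimension $n$, stated in terms of their graphs.

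**Theorem 4.1 (Januszkiewicz and Świątkowski [10, Section 19])** *For every $k\ge6$ there is a finite graph $\Gamma$ whose largest clique has $n+1$ vertices, in which every ridge lies in exactly two facets, and which has no induced cycle of length $4,\dots,k-1$.*

The second result concerns induced packings.

**Theorem 4.2 (Frankl and Füredi [11])** *Let $H$ be a fixed nonempty family of $n$-subsets of a finite set $V$ with $|V|>n$. As $N\to\infty$, there are $(1-o(1))\binom Nn/|H|$ injections $\varphi_i:V\to\{1,\dots,N\}$ such that, for $i\ne j$, no member of $\varphi_i(H)$ is contained in $\varphi_j(V)$.*

Small induced subgraphs of $\Gamma$ are *chordal*, that is, they have no induced cycle of length at least four. We need the following property of such graphs.

**Lemma 4.3** *Let $G$ be a finite chordal graph with no clique of size $n+2$. For each hinge $R$, let $N(R)$ be linearly ordered so that adjacent vertices are consecutive. Define a graph $T$ whose nodes are the ridges and facets of $G$, with two kinds of edges:*

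- *each facet is joined to the ridges it contains;*
- *$R+u$ is joined to $R+v$ if $u,v$ are consecutive in $N(R)$ and not adjacent in $G$.*

*Then $T$ is a forest.*

**Proof.** We use induction on the number of vertices. By Dirac's Theorem [12], $G$ has a vertex $z$ whose neighbours form a clique. Let $T'$ be the forest belonging to $G-z$ and the restricted orders. If $\deg z\le n-2$, then $T=T'$.

Suppose that the neighbours of $z$ form a hinge $R$. The only new node is $R+z$, and all its edges come from the order on $N(R)$. If $z$ lies directly between $u$ and $v$ in this order, then $u,v$ are not adjacent, and the new node subdivides an edge of $T'$. Otherwise it is a leaf or is isolated.

Suppose finally that the neighbours of $z$ form a ridge $A$. The facet $A+z$ and its ridges induce a star in $T$, which consists of $A$ and all new nodes. Hinges containing $z$ give no edges of the second kind. For $a\in A$ and $R=A\setminus\{a\}$, the vertex $z$ is next to $a$ in $N(R)$. If a vertex $v$ is next to $z$ on the other side, then $T$ joins $R+z$ to $R+v$, whereas $T'$ joins $A$ to $R+v$. There are no other changes. Thus contracting the star gives $T'$ without creating loops or parallel edges, and $T$ is a forest. $\square$

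For each hinge $R$, the ridges $R+u$ lie, in the given order, on a path $T_R$ of $T$. Its remaining nodes are the facets containing $R$.

Now put $s=n+2m+1$ and take $\Gamma$ from Theorem 4.1 with $k>ns$. For a hinge $R$, the graph induced on $N(R)$ is 2-regular and has no triangle. It is therefore a disjoint union of induced cycles, each of length at least $k$. On each of these cycles choose $s$ vertices $u$ and *mark* the ridges $R+u$. Let $H$ be the family of unmarked ridges.

If $\Gamma$ has $\rho$ ridges, it has $2\rho/(n+1)$ facets. The cycles of all hinges have total length $n\rho$, so at most $sn\rho/k$ ridges are marked. Hence

$$\frac{\text{number of facets}}{|H|}\le\frac2{n+1}\Big(1-\frac{ns}k\Big)^{-1}.\tag{1}$$

The next lemma shows that feasible bases cannot be confined to $H$.

**Lemma 4.4** *Let $\mathcal A\subseteq H$ have the following properties.*

1. *Every facet contains either no member of $\mathcal A$ or exactly two.*
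2. *Any $A,A'\in\mathcal A$ are joined by at most $m$ exchanges through members of $\mathcal A$ contained in $A\cup A'$.*

*Then $\mathcal A$ is empty.*

**Proof.** Suppose that $\mathcal A\ne\emptyset$. Every ridge lies in two facets, so the first property gives an infinite sequence $B_0,B_1,\dots$ in $\mathcal A$ such that the sets $\sigma_i=B_i\cup B_{i+1}$ are facets and $\sigma_i\ne\sigma_{i+1}$.

Divide the steps of this sequence into maximal *runs* on which the hinge $B_i\cap B_{i+1}$ is constant. A run with hinge $R$ moves in one direction along a cycle of $N(R)$. It cannot reach a chosen vertex of that cycle, so it follows a finite path.

Consider the first $2m$ runs. Let run $j$ have hinge $R_j$ and lead from the ridge $A_{j-1}$ to the ridge $A_j$. Then

$$A_{j-1}\cap A_j=R_j,\qquad R_j\ne R_{j+1}.\tag{2}$$

The set $U=A_0\cup\dots\cup A_{2m}$ has at most $n+2m<s<k$ elements. It therefore induces a chordal graph $G$.

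For each hinge $R\subseteq U$ we order $N(R)\cap U$ as follows. From every cycle of $N(R)$ delete one chosen vertex that lies outside $U$. Concatenate the resulting paths, and restrict this order to $U$. Adjacent vertices are consecutive, so Lemma 4.3 gives a forest $T$.

Run $j$ avoids the deleted vertices. The ridges of the run that lie in $U$ thus trace a nontrivial subpath of $T_{R_j}$ from $A_{j-1}$ to $A_j$. The facet nodes on this subpath are facets $\sigma_i$ of the run.

At $A_j$, the last edge of one subpath differs from the first edge of the next. If both are of the first kind, this follows from $\sigma_i\ne\sigma_{i+1}$. If both are of the second kind, it follows from $R_j\ne R_{j+1}$. The concatenation of the subpaths is therefore a walk in a forest that never backtracks. So it is the unique path $W$ from $A_0$ to $A_{2m}$.

By the second property, $A_0$ and $A_{2m}$ are also joined by at most $m$ exchanges through ridges in $U$. Each exchange can be followed along a path $T_R$. Hence at most $m$ paths $T_R$ cover $W$, and one of them contains three of the $2m+1$ nodes $A_j$. Two paths in a forest have connected intersection, so this $T_R$ contains three successive nodes $A_{j-1},A_j,A_{j+1}$. All three contain $R$, which gives $R_j=R=R_{j+1}$ and contradicts (2). $\square$

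**Theorem 4.3** *For fixed $n\ge2$ and $Q\to\infty$, there are Carathéodory families consisting of at most $\big(\frac2{n+1}+o(1)\big)\binom Qn$ sets of size $n+1$.*

**Proof.** Fix $k$, $\Gamma$ and $H$ as above, and let $V$ be the vertex set of $\Gamma$. Apply Theorem 4.2 with $N=Q-1$. The families $\varphi_i(H)$ are disjoint. Let $\mathcal E$ consist of the $n$-subsets of $\{1,\dots,Q-1\}$ that belong to none of them, so that $|\mathcal E|=o(Q^n)$. Every $n$-subset of $\varphi_i(V)$ belongs to $\varphi_i(H)$ or to $\mathcal E$. Define

$$\mathcal F=\{A+Q:A\in\mathcal E\}\ \cup\ \bigcup_i\{\varphi_i(\sigma):\sigma\text{ is a facet of }\Gamma\}.$$

Take vectors in general position for which $\mathcal Q$ is positive, and suppose that no member of $\mathcal F$ is positive. By Lemma 4.2 there is a feasible basis, and none lies in $\mathcal E$. So some $\varphi_i(H)$ contains a feasible basis, and all feasible bases inside $\varphi_i(V)$ belong to $\varphi_i(H)$. Their preimages form a nonempty family $\mathcal A\subseteq H$. By Lemma 4.2 this family has both properties of Lemma 4.4, a contradiction.

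Thus $\mathcal F$ is a Carathéodory family, and (1) gives

$$|\mathcal F|\le\frac2{n+1}\Big(1-\frac{ns}k\Big)^{-1}\binom Qn+o(Q^n).$$

Since $s$ depends only on $n$ and $k$ can be arbitrarily large, the claim follows. $\square$

We turn to the lower bound. Since the list may now depend on the objectives, we need one problem that defeats all short lists. Given a partition of $\mathcal Q$ into $n+1$ nonempty classes, call $x$ a *witness* of the partition if

$$x\in\mathcal X_w(J)\iff J\text{ meets every class}.$$

A *Weber objective* is a finite sum $\sum_aw_a|x-a|$ with weights $w_a\ge0$.

**Lemma 4.5** *There are $Q$ strictly convex Weber objectives on $\mathbb R^n$ for which every partition with at least two one-element classes has a witness.*

**Proof.** Write such a partition as $P_0=\{i\}$, $P_1=\{j\}$, $P_2,\dots,P_n$ with $i<j$. Assign to it a point $te_1$ with $i<t<j$ and $t\notin\mathbb Z$, using different points for different partitions. Call these points $x_1,\dots,x_L$. By the *transverse part* of a vector we mean its component orthogonal to $e_1$.

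We claim that the transverse parts of the gradients of a Weber objective at $x_1,\dots,x_L$ can be prescribed freely. For $a\notin\{x_1,\dots,x_L\}$, let $\tau(a)$ be the tuple of transverse parts of the vectors $(x_l-a)/|x_l-a|$. Negating the transverse part of $a$ negates $\tau(a)$. So the nonnegative combinations of the $\tau(a)$ form a linear space. If $u\perp e_1$ is a unit vector and $\delta\downarrow0$, then $\tau(x_l-\delta u)$ tends to the tuple with $u$ in position $l$ and zeros elsewhere. This proves the claim.

Choose Weber objectives $h^q$ whose gradients at the point assigned to a partition have transverse part

$$0\ \ (q=i),\qquad-(e_2+\dots+e_n)\ \ (q=j),\qquad Me_l\ \ (q\in P_l,\ l\ge2).$$

Adding $|x-e_2|+|x+e_2|$ to $h^q$ preserves these values, and we do so. Then

$$f^q(x)=|x-qe_1|+\varepsilon h^q(x)$$

is strictly convex for $\varepsilon>0$, because it involves distances from three non-collinear points.

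At the assigned point, divide the transverse parts of all $\nabla f^q$ by $\varepsilon$, and divide the vectors with $q\notin\{i,j\}$ by $M$. If $M$ is large and then $\varepsilon$ is small, the vectors of class $P_l$ are arbitrarily close to $v_l$, where

$$v_0=e_1,\qquad v_1=-(e_1+\dots+e_n),\qquad v_l=e_l\quad(l\ge2).$$

These are the vertices of a simplex with the origin in its interior. So a set is positive exactly when it meets every class, and Lemma 2.1 applies. $\square$

In the plane we need further partitions.

**Lemma 4.6** *For $n=2$ there are $Q$ strictly convex objectives on $\mathbb R^2$ for which every partition with a one-element class has a witness.*

**Proof.** Choose distinct unit vectors $d_1,\dots,d_Q$ and a number $c<1$ that exceeds all $\langle d_i,d_j\rangle$, $i\ne j$. Put

$$f_0^q(x)=\tfrac14|x|^2+\max\Big\{-\langle d_q,x\rangle,\ \max_{i\ne q}M(\langle d_i,x\rangle-c)\Big\}.$$

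For large $M$, only the first term of the maximum is active near $d_q$, and only the term with index $i$ is active near $d_i$, $i\neq q$. For $t$ close to 1 we get

$$\nabla f_0^i(td_i)=(t/2-1)d_i,\qquad\nabla f_0^q(td_i)=(t/2+M)d_i\quad(q\ne i).$$

Assign to each partition $\{i\},B,C$ its own such point $td_i$. Let $d_i^\perp$ be a unit normal to $d_i$. Choose smooth functions $h^q$ of compact support whose gradients at this point are $0$ for $q=i$, $d_i^\perp$ for $q\in B$, and $-d_i^\perp$ for $q\in C$.

For small $\varepsilon>0$ the functions $f_0^q+\varepsilon h^q$ are strictly convex. At the assigned point their gradients take one value per class, and the three values form a triangle with the origin in its interior. $\square$

**Theorem 4.4** *For all $n\ge2$ and $Q\ge n+1$ there is a strictly convex (MOP) on $\mathbb R^n$ for which every complete list has at least*

$$\frac{Q-n}{\binom{n+1}2}\binom Q{n-1}=\frac2{Q-n+1}\binom Q{n+1}$$

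*members. For $n\ge3$ it can be chosen with Weber objectives.*

**Proof.** Use Lemma 4.5 for $n\ge3$ and Lemma 4.6 for $n=2$, and let $\mathcal F$ be complete. For an $(n-1)$-set $R$, form the graph on $\mathcal Q\setminus R$ whose edges are the pairs $\{b,c\}$ with $R\cup\{b,c\}\in\mathcal F$.

Split $\mathcal Q\setminus R$ into nonempty sets $B,C$. The partition consisting of $B$, $C$ and the single elements of $R$ has a witness. Since $\mathcal F$ covers this witness, some edge joins $B$ to $C$. So the graph is connected and has at least $Q-n$ edges. Sum over $R$, noting that each member of $\mathcal F$ is counted at most $\binom{n+1}2$ times. $\square$

Lemma 4.1 and Theorems 4.3 and 4.4 together give the main result.

**Theorem 4.5** *Fix $n\ge2$. Let $S(n,Q)$ be the least number such that every (MOP) with $Q$ strictly quasi-convex objectives and a convex feasible set in $\mathbb R^n$ has a complete list of at most that length. Then*

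$$S(n,Q)=(2+o(1))\,\frac{Q^n}{(n+1)!}\qquad(Q\to\infty).$$

*This asymptotic length is attained by lists that depend only on $n$ and $Q$. The same formula holds for the class of strictly convex objectives, with Pareto sets in place of weak Pareto sets.*

To decide whether $x$ is weakly Pareto optimal, it thus suffices to go through the list of Theorem 4.3 and accept as soon as $x\in\mathcal X_w(J)$. Choosing the tests adaptively gives no asymptotic gain.

**Corollary 4.1** *Fix $n\ge2$. Consider deterministic procedures that decide weak Pareto optimality for strictly quasi-convex problems using only the answers to tests "$x\in\mathcal X_w(J)$?" with $|J|\le n+1$. The optimal worst-case number of tests is $(2+o(1))Q^n/(n+1)!$.*

**Proof.** Only the lower bound remains. Run the procedure on $Q$ equal nonconstant linear objectives on $\mathbb R^n$. All answers are negative, and it rejects. If the tested sets were not a Carathéodory family, some linear objectives would give the same answers although $x\in\mathcal X_w(\mathcal Q)$. Now apply Lemma 4.1 and Theorem 4.4. $\square$

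The objectives in Theorem 4.4 become more complicated as $Q$ grows. We close the section by showing that the exponent $n$ does not depend on this.

**Theorem 4.6** *Let $n,N\ge2$ and $Q=nN$. There are $Q$ strictly convex quadratic objectives on $\mathbb R^n$ for which every complete list has at least $\frac12(Q/n)^n$ members.*

**Proof.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $u=y-e_1$. Choose $N$-element sets $\Theta_1\subset(\frac23,1)$ and $\Theta_l\subset(-\frac1{2n},0)$ for $1<l<n$. Let $\Theta_n$ consist of $N$ positive numbers so small that, for all $\theta_1\in\Theta_1$ and $\theta_n\in\Theta_n$, the equation

$$(y_1-\theta_1)^2=\theta_ny_1\tag{3}$$

has a solution $y_1\in(\frac23,1)$ whose unique nearest point in $\Theta_1$ is $\theta_1$. For $\theta\in\Theta_l$ define $n$ groups of vector fields:

$$\begin{aligned}
g_{1,\theta}&=(u+y_1e_1,\ z+\theta^2-2\theta y_1),\\
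g_{l,\theta}&=(u+e_l,\ z+\theta^2-2\theta y_l)\qquad(1<l<n),\\
g_{n,\theta}&=(u+2\delta\theta e_1,\ z+\delta(\theta^2-2\theta y_1)).
\end{aligned}$$

Fix a selection $A=\{(1,\theta_1),\dots,(n,\theta_n)\}$. Take $y_1$ from (3) and $y_l=\theta_l$ for $1<l<n$. For $\delta=0$, the first components of the selected vectors form a simplex in $\mathbb R^{n-1}$ with the origin in its interior. Indeed, the first $n-1$ barycentric coordinates of the origin are $(1-y_1)/y_1,-y_2,\dots,-y_{n-1}$, which are positive with sum less than 1. This persists for small $\delta$.

There are therefore unique $z\in\mathbb R$ and $w\in\mathbb R^{n-1}$, continuous in $\delta$, such that $v=(w,1)$ is orthogonal to the selected vectors. These vectors then form a simplex in $v^\perp$ with the origin in its relative interior. For $\delta=0$, subtracting the last orthogonality equation from the first and using (3) gives $y_1-w_1=\theta_n$.

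Up to a term independent of $\theta$, the product $\langle g_{l,\theta},v\rangle$ equals $(\theta-y_l)^2$ for $l<n$ and $\delta(\theta-y_1+w_1)^2$ for $l=n$. So for small $\delta>0$ every unselected vector has positive inner product with $v$. Hence $J$ is positive if and only if $J\supseteq A$.

Now decrease $z$ slightly. The origin moves into the interior of the convex hull of all the vectors, and every positive set still contains $A$. Both properties survive small perturbations of the vectors. Call the resulting point $x_A$. One value of $\delta$ works for all selections.

Each field has the form $(\nabla p(y),z-a(y))$, with $p$ a strictly convex quadratic and $a$ affine. Associate with it the strictly convex quadratic objective

$$p(y)+\tfrac\varepsilon2(z-a(y))^2.$$

Its gradient, with the last coordinate divided by $\varepsilon$, tends to the field as $\varepsilon\downarrow0$. For small $\varepsilon$, each $x_A$ is thus weakly Pareto optimal, but only for subproblems containing $A$. There are $N^n$ selections, and a set of $n+1$ criteria contains at most two. $\square$

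## 5 An Illustrative Example

A saving over the list with one fixed criterion already occurs for six criteria in the plane. There are 20 triples, and ten of them contain a given criterion. We show that the nine triples

$$134,\quad145,\quad156,\quad126,\quad245,\quad246,\quad346,\quad356,\quad235$$

form a complete list for every strictly quasi-convex problem. They are the triangles of the six-vertex projective plane with the triangle 123 removed.

Let $g_1,\dots,g_6$ be in general position, and suppose that none of the nine triples is positive. Let $\omega_{ij}$ be the winding number of the oriented triangle $g_1g_ig_j$ about the origin. Then $\omega_{ij}=-\omega_{ji}\in\{-1,0,1\}$, and the triangle $g_ig_jg_l$ has winding number $\omega_{ij}+\omega_{jl}+\omega_{li}$. A triple is positive exactly when its winding number is nonzero.

The first four triples give $\omega_{34}=\omega_{45}=\omega_{56}=\omega_{26}=0$. With $t=\omega_{24}$, the other five give in turn:

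| Triple | Consequence |
|---|---|
| 245 | $\omega_{25}=t$ |
| 246 | $\omega_{46}=-t$ |
| 346 | $\omega_{36}=-t$ |
| 356 | $\omega_{35}=-t$ |
| 235 | $\omega_{23}=2t$ |

Since $|\omega_{23}|\le1$, we get $t=0$. All winding numbers vanish, so no triple is positive and neither is $\mathcal Q$. The nine triples are therefore a Carathéodory family, and Lemma 4.1 applies. Together with Theorem 4.4 this gives $8\le S(2,6)\le9$.

## 6 Conclusions and Future Research

For fixed $n\ge2$ we have determined the worst-case number of subproblems with at most $n+1$ criteria that are needed to cover the weak Pareto set. For quasi-convex objectives all $\binom Q{n+1}$ are needed. For strictly quasi-convex objectives a fraction $(2+o(1))/Q$ of them is necessary and sufficient. For strictly convex objectives this is a statement about the Pareto set itself. For other objectives our lists do not distinguish Pareto from weak Pareto solutions.

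The proof of Theorem 4.3 relies on very large auxiliary graphs and gives no useful rate of convergence. For moderate $Q$, the explicit list of $\binom{Q-1}n$ subproblems containing one fixed criterion is the practical choice. It is asymptotically within a factor $(n+1)/2$ of the optimum. Explicit lists with the optimal constant would be of interest.

Two questions remain for the plane. We do not know whether $S(2,Q)$ equals the lower bound $\lceil Q(Q-2)/3\rceil$ for all large $Q$. For planar Weber objectives, Lemma 4.5 forces every pair of criteria into some member of the list. Their worst case therefore lies between $Q(Q-1)/6$ and $(1+o(1))Q^2/3$, and its constant is open.
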